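\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.35cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\zk}{z^{(k)}}
\newcommand{\zkp}{z^{(k+1)}}
\newcommand{\zs}{z^{\star}}
\newcommand{\cF}{c_{\mathrm F}}
\newcommand{\sF}{s_{\mathrm F}}
\newcommand{\tF}{\theta_{\mathrm F}}

\title{A Short Convergence Proof for the\\ Composed Alternating Relaxed Projection Algorithm}
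\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex feasibility problem asks for a point in the intersection of two closed convex sets. Shen and Liang solve it by the composed alternating relaxed projection algorithm (CARPA), whose known convergence proofs rely on the fixed-point theory of averaged operators. We give a direct proof. A CARPA step subtracts a weighted sum of two residuals which vanish together exactly on the intersection, and expanding one square shows that both are square summable. This settles the stationary and non-stationary methods at once, without using the rule that updates the parameter. For two subspaces, the same inequality gives linear convergence, and three affine inequalities give the optimal rate in closed form, correcting the original formula.
\end{abstract}

\noindent\textbf{Key words.} Feasibility problem, Projection, Douglas--Rachford, Fej\'er monotonicity, Principal angles

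\section{Introduction}

Let $X$ and $Y$ be closed convex subsets of a real Hilbert space $\calH$ with $X\cap Y\neq\emptyset$. This paper concerns the problem
\begin{equation}\label{eq:problem}
\text{find}\quad x\in X\cap Y .
\end{equation}
Its classical solvers are the method of alternating projections \cite{Bregman} and the Douglas--Rachford method (DR) \cite{LM}. Both have many relaxed variants, among them the relaxed averaged alternating reflections method (RAAR) \cite{Luke}. For subspaces, the rates of such methods are determined by the principal angles \cite{BBNPW14,BBNPW16}.

To damp the spiraling of DR, Shen and Liang \cite{SL} averaged it with a projection--reflection step, and called the result CARPA. Their main theorem states that the three sequences generated by the method converge to a common solution of \eqref{eq:problem}, both for fixed parameters \cite[Proposition 3.3]{SL} and for an adaptive parameter \cite[Proposition 3.7]{SL}. They also study the rate for two subspaces \cite[Proposition A.1]{SL}. Li, Wei and Zhang \cite{LWZ} later extended the method and its analysis to relaxed reflections.

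\subsection{Motivation and contribution}

The convergence proofs in \cite{SL} and \cite[Section 3.2]{LWZ} follow the same plan. The iteration operator is first shown to be averaged. Its fixed points are then identified through a theorem on convex combinations, a normal cone computation, and the identity $\fix(\proj_Y\proj_X)=X\cap Y$. Finally the Krasnosel'ski\u{\i}--Mann theorem is applied. For the adaptive method, \cite{SL} adds a perturbation argument which needs the parameters to converge at a summable speed.

These steps can be avoided by following two residuals separately. Our contributions are as follows.
\begin{itemize}
\item We derive the convergence theorem from one elementary inequality (Proposition \ref{prop:key}), with no fixed-point theory. The proof covers all three sequences in any Hilbert space. The earlier proofs reach the two projected sequences by continuity, a step which requires norm convergence.
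\item The same proof applies to the non-stationary method, whose parameters need not converge.
\item For two subspaces, we replace the case analysis of eigenvalues in \cite{SL} by a root test for quadratics.
\end{itemize}
Three statements of \cite{SL} need qualification, as the examples in Section \ref{sec:examples} show. In infinite dimension, convergence must be understood weakly, as it is in \cite{LWZ}. When the adaptive parameter tends to zero, the three limits can differ. Lastly, the optimal rate stated for subspaces is correct only for some angles. In each case we prove the corrected statement.

\subsection{Paper organization}

Section \ref{sec:background} lists the facts we use. Section \ref{sec:carpa} contains the whole proof of the convergence theorem. Section \ref{sec:examples} gives the counterexamples, on which no other proof depends. The rate for subspaces is derived in Appendix \ref{app:rate}.

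\section{Mathematical background}\label{sec:background}

We write $\rightharpoonup$ for weak convergence, which in $\bbR^n$ is ordinary convergence. Bounded sequences in $\calH$ have weakly convergent subsequences, and closed convex sets are weakly closed. The set of fixed points of an operator $\calF$ is denoted by $\fix(\calF)$.

\paragraph{Projections}
The projection onto a nonempty closed convex set $C$ satisfies $\ip{z-\proj_Cz}{w-\proj_Cz}\le0$ for all $w\in C$ \cite[Chapter 3]{BC}. Adding two instances of this inequality gives
\begin{equation}\label{eq:proj}
\ip{\proj_Cz-\proj_Cz'}{(z-\proj_Cz)-(z'-\proj_Cz')}\ge0,\qquad z,z'\in\calH .
\end{equation}
In particular, $\proj_C$ is $1$-Lipschitz. The rest of this section is needed only for subspaces.

\paragraph{Angles between subspaces}
Let $X\ne Y$ be $p$-dimensional subspaces of $\bbR^{2p}$, with principal angles $0\le\theta_1\le\dots\le\theta_p\le\pi/2$, and set $(c_i,s_i)=(\cos\theta_i,\sin\theta_i)$. By the singular value decomposition of $\proj_X|_Y$, there are orthonormal bases $(e_i)$ of $X$ and $(f_i)$ of $X^\perp$ such that $(c_ie_i+s_if_i)$ is a basis of $Y$; see also \cite{BBNPW16}. Each \emph{principal plane} $\operatorname{span}(e_i,f_i)$ is invariant under both projections. The Friedrichs angle $\tF$ is the smallest nonzero $\theta_i$, with cosine $\cF$ and sine $\sF$.

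\paragraph{Convergence rate of matrices}
The spectral radius $\rho(A)$ is the infimum of the $r>0$ for which $\norm{A^k}=O(r^k)$. We locate eigenvalues with the quadratic case of the Schur--Cohn test \cite{Jury}.

\begin{fact}\label{fact:roots}
Let $\chi$ be a monic real quadratic and $r>0$. Both roots of $\chi$ have modulus at most $r$ if and only if $\chi(0)\le r^2$, $\chi(r)\ge0$ and $\chi(-r)\ge0$.
\end{fact}
\begin{proof}
Necessity is clear. Conversely, nonreal roots have squared modulus $\chi(0)$. If a real root exceeded $r$, then $\chi(r)\ge0$ would force the other to be at least $r$, giving $\chi(0)>r^2$. A root below $-r$ is excluded in the same way.
\end{proof}

\section{Convergence of the composed alternating relaxed projection algorithm}\label{sec:carpa}

\subsection{The stationary algorithm}

Starting from $z^{(0)}\in\calH$, CARPA \cite[Algorithm 1]{SL} computes
\begin{equation}\label{eq:carpa}
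\begin{aligned}
x^{(k+1)}&=\proj_X(\zk),\qquad y^{(k+1)}=\proj_Y(2x^{(k+1)}-\zk),\\
\zkp&=(1-\mu)\zk+\mu\big((1-\gamma)(\zk+y^{(k+1)}-x^{(k+1)})+\gamma y^{(k+1)}\big).
\end{aligned}
\end{equation}
For $z\in\calH$, put $x=\proj_Xz$ and $y=\proj_Y(2x-z)$, and define the two residuals
\[
a=a(z)=z-x,\qquad d=d(z)=x-y .
\]
Both vanish if and only if $z=x=y$, that is, if and only if $z\in X\cap Y$. The iteration \eqref{eq:carpa} now reads
\begin{equation}\label{eq:F}
\zkp=\calF_{\gamma,\mu}(\zk),\qquad \calF_{\gamma,\mu}(z)=z-\mu(d+\gamma a).
\end{equation}
We abbreviate $a_k=a(\zk)$ and $d_k=d(\zk)$. Given two points $z,z'$, we write $\Delta z=z-z'$, $\Delta a=a(z)-a(z')$, and so on.

\begin{proposition}[Descent inequality]\label{prop:key}
For all $\gamma,\mu\ge0$ and $z,z'\in\calH$,
\begin{equation}\label{eq:key}
\norm{\calF_{\gamma,\mu}(z)-\calF_{\gamma,\mu}(z')}^2
\le\norm{\Delta z}^2-\mu\big(2-\mu(1+\gamma)\big)\big(\norm{\Delta d}^2+\gamma\norm{\Delta a}^2\big).
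\end{equation}
\end{proposition}
\begin{proof}
Since $(2x-z)-y=d-a$, inequality \eqref{eq:proj} for $X$ and for $Y$ gives $\ip{\Delta x}{\Delta a}\ge0$ and $\ip{\Delta y}{\Delta d-\Delta a}\ge0$. From $z=x+a$ and $y=x-d$ we get
\begin{align*}
\ip{\Delta z}{\Delta a}&=\norm{\Delta a}^2+\ip{\Delta x}{\Delta a}\ge\norm{\Delta a}^2,\\
\ip{\Delta z}{\Delta d}&=\norm{\Delta d}^2+\ip{\Delta x}{\Delta a}+\ip{\Delta y}{\Delta d-\Delta a}\ge\norm{\Delta d}^2 .
\end{align*}
By Cauchy--Schwarz, $\norm{\Delta d+\gamma\Delta a}^2\le(1+\gamma)(\norm{\Delta d}^2+\gamma\norm{\Delta a}^2)$. Expanding $\norm{\Delta z-\mu(\Delta d+\gamma\Delta a)}^2$ and inserting these three bounds gives \eqref{eq:key}.
\end{proof}

\begin{theorem}[Convergence of CARPA]\label{thm:main}
Let $\gamma>0$ and $\mu\in\,]0,2/(1+\gamma)[$. Then $\fix(\calF_{\gamma,\mu})=X\cap Y$, and there is $\zs\in X\cap Y$ such that
\[
(x^{(k)},y^{(k)},\zk)\rightharpoonup(\zs,\zs,\zs).
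\]
\end{theorem}
\begin{proof}
Take $z'=w\in X\cap Y$ in \eqref{eq:key}. As $a(w)=d(w)=0$, there is $\varepsilon>0$ such that
\begin{equation}\label{eq:fejer}
\norm{\zkp-w}^2\le\norm{\zk-w}^2-\varepsilon\big(\norm{a_k}^2+\norm{d_k}^2\big)\qquad\text{for all } w\in X\cap Y .
\end{equation}
Thus $\norm{\zk-w}$ converges, and summing over $k$ gives $a_k,d_k\to0$. The bounded sequences $\zk$, $x^{(k+1)}=\zk-a_k\in X$ and $y^{(k+1)}=\zk-a_k-d_k\in Y$ therefore have the same weak cluster points, and these lie in $X\cap Y$. If $w,w'$ are two of them, then
\[
2\ip{\zk}{w'-w}=\norm{\zk-w}^2-\norm{\zk-w'}^2+\norm{w'}^2-\norm{w}^2
\]
converges, so $\ip{w}{w'-w}=\ip{w'}{w'-w}$ and $w=w'$. This proves the convergence.

Points of $X\cap Y$ are fixed by \eqref{eq:F}. Conversely, a fixed point is the limit of its own orbit, so it lies in $X\cap Y$.
\end{proof}

This is \cite[Proposition 3.3]{SL}, without the restriction $\gamma<1$.

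\begin{remark}[Relation with existing work]
The ingredients are classical. The map $\Id-d$ is the DR operator, and the bound on $\ip{\Delta z}{\Delta d}$ expresses its firm nonexpansiveness \cite{LM}. The identity used for it appears in \cite[Theorem 2.7(ii)]{BM}. Keeping each residual of a weighted step is customary for parallel projection methods \cite{BB}, and the argument with two cluster points is Opial's \cite{Opial}.

The simplification comes from the decomposition \eqref{eq:F}. In \cite{SL,LWZ}, DR is paired with the composition $\proj_Y(2\proj_X-\Id)$, whose fixed points must then be found. In \eqref{eq:F} it is paired with $\proj_X=\Id-a$. This also shows that CARPA is the RAAR operator $\Id-\beta d-(1-\beta)a$ of Luke \cite{Luke}, with $\beta=1/(1+\gamma)$, relaxed by the factor $\mu(1+\gamma)$.
\end{remark}

\subsection{The non-stationary algorithm}

Now let the parameter vary, under the sole assumption
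\begin{equation}\label{eq:ns}
\zkp=\calF_{\gamma_k,\mu}(\zk),\qquad \gamma_k\in[0,\bar\gamma],\qquad \mu\in\,]0,2/(1+\bar\gamma)[ .
\end{equation}
The $\gamma_k$ may depend on the iterates in any way. The method nsCARPA \cite[Algorithm 2]{SL}, which is posed in $\bbR^n$, is a special case. It has $\mu\le1$ and clips $\gamma_k$ to an interval $[\gamma_{\min},\gamma_{\max}]\subset[0,1[$.

\begin{proposition}[Convergence of nsCARPA]\label{prop:ns}
The iteration \eqref{eq:ns} satisfies $(x^{(k)},y^{(k)},\zk)\rightharpoonup(\zs,\zs,\zs)$ for some $\zs\in X\cap Y$ if
\[
\text{\rm(i)}\ \ \liminf_k\gamma_k>0,\qquad\text{or}\qquad\text{\rm(ii)}\ \ \calH=\bbR^n\ \text{ and }\ \textstyle\sum_k\gamma_k=\infty .
\]
If instead {\rm(iii)} $\calH=\bbR^n$ and $\sum_k\gamma_k<\infty$, then $\zk\to\zs\in\fix(\calF_{0,\mu})$ and $x^{(k)},y^{(k)}\to\proj_X\zs\in X\cap Y$.
\end{proposition}
\begin{proof}
(i) By \eqref{eq:key}, inequality \eqref{eq:fejer} holds for all large $k$. The convergence proof above uses nothing else.

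In the other two cases, \eqref{eq:key} still shows that $\norm{\zk-w}$ is non-increasing for each $w\in X\cap Y$, that $d_k\to0$, and that $\sum_k\gamma_k\norm{a_k}^2<\infty$.

(ii) Here $\liminf_k\norm{a_k}=0$, so some cluster point $\zs$ has $a(\zs)=d(\zs)=0$ and lies in $X\cap Y$. Being monotone, $\norm{\zk-\zs}$ tends to $0$.

(iii) Any cluster point $\zs$ has $d(\zs)=0$, so it is fixed by $\calF_{0,\mu}$ and $\proj_X\zs\in X\cap Y$. The map $\calF_{0,\mu}$ is nonexpansive by \eqref{eq:key}, and $\zkp=\calF_{0,\mu}(\zk)-\mu\gamma_ka_k$. Hence
\[
\sup_{j\ge k}\norm{z^{(j)}-\zs}\le\norm{\zk-\zs}+\mu\sum_{i\ge k}\gamma_i\norm{a_i}.
\]
As $(a_i)$ is bounded, the right side tends to $0$ along a subsequence, so $\zk\to\zs$.

In (ii) and (iii), the limits of $x^{(k)}$ and $y^{(k)}$ follow by continuity.
\end{proof}

\begin{remark}
The rule in \cite{SL} changes $\gamma_k$ by $O(k^{-2-\delta})$ at step $k$, where $\delta>0$, so $\gamma_k$ has a limit. If the limit is positive, as it must be when $\gamma_{\min}>0$, then (i) gives \cite[Proposition 3.7]{SL}, in any Hilbert space. If it is zero, then $\gamma_k=O(k^{-1-\delta})$ and (iii) applies. Example \ref{ex:zero} shows that the three limits can then differ.
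\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Feasibility of two subspaces}

\begin{example}[Vanishing parameter]\label{ex:zero}
Let $X=Y=\{0\}\subset\bbR$, $\mu=1$ and $z^{(0)}=1$. Then $x^{(k)}=y^{(k)}=0$, whereas $\zk=\prod_{i<k}(1-\gamma_i)$ has a positive limit for every summable sequence $(\gamma_i)$ in $[0,1[$. This includes the choice $\gamma_0=\gamma_{\min}=\gamma_{\max}=0$, which \cite[Algorithm 2]{SL} allows.
\end{example}

\begin{example}[The largest angle matters]\label{ex:rate}
Take two planes in $\bbR^4$ with principal angles $\pi/4$ and $\pi/2$, and let $\mu=1$. The optimal rate stated in \cite[Proposition A.1]{SL} is $\cF^2-\cF\sF=0$. However, by \eqref{eq:block} below, for $\gamma\in[0,1]$ the two blocks of $\calF_{\gamma,1}$ have spectral radii $\sqrt{(1-\gamma)/2}$ and $\gamma$. The optimal rate is therefore $1/2$, at $\gamma=1/2$.
\end{example}

\subsection{Feasibility of a hyperplane and an epigraph}

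Norm convergence can fail for alternating projections \cite{Hundal} and for DR \cite{BLW}. To show the same for CARPA, we combine G\"uler's comparison of proximal steps with a gradient flow \cite{Guler} and the known link between proximal steps and projections onto epigraphs; see for instance \cite{BDNP}. We use three published results.
\begin{itemize}
\item There is a proper lower semicontinuous convex function $f$ on $\ell^2$, with $\min f=f(0)=0$, and a solution of $\dot h\in-\partial f(h)$ which does not converge in norm as $t\to\infty$ \cite{Baillon}.
\item The distance from $h(t)$ to any minimizer of $f$ is non-increasing. For $T>0$, the least norm $m_T$ of an element of $\partial f(h(T))$ is at most $\norm{h(0)}/T$ \cite[Chapter III]{Brezis}.
\item If $v_0=h(T)$ and $v_{k+1}=(\Id+\lambda_k\partial f)^{-1}v_k$, then $\norm{v_k-h(t_k)}\le m_T(\sum_{j<k}\lambda_j^2)^{1/2}$, where $t_k=T+\sum_{j<k}\lambda_j$. This is Kobayashi's inequality \cite[Section 2.3]{PS}. A step with $\lambda_k=0$ is read as $v_{k+1}=v_k$.
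\end{itemize}

\begin{proposition}
Let $X=\ell^2\times\{0\}$, $Y=\operatorname{epi}f$, $\mu=1$ and $\gamma\in\,]0,1[$. For all large $T$, the sequence $\zk$ started at $(h(T),0)$ does not converge in norm.
\end{proposition}
\begin{proof}
Suppose that $\zk=(v_k,\alpha_k)$ with $v_k\in\operatorname{dom}f$ and $\alpha_k\ge0$. Since $f\ge0$, the point $y^{(k+1)}=\proj_Y(v_k,-\alpha_k)$ has the form $(v_{k+1},f(v_{k+1}))$. Then $\zkp=(v_{k+1},f(v_{k+1})+(1-\gamma)\alpha_k)$ is of the same kind as $\zk$. With $\lambda_k=\alpha_k+f(v_{k+1})$, the projection inequality reads
\[
\ip{v_k-v_{k+1}}{v-v_{k+1}}\le\lambda_k\big(f(v)-f(v_{k+1})\big),\qquad v\in\operatorname{dom}f,
\]
so $v_{k+1}=(\Id+\lambda_k\partial f)^{-1}v_k$. Moreover $\lambda_k\le\norm{a_k}+\norm{d_k}$, so \eqref{eq:fejer} with $w=0$ gives $\sum_k\lambda_k^2\le2\norm{h(0)}^2/\varepsilon$. Hence $\norm{v_k-h(t_k)}\le M/T$ for all $k$, with $M$ independent of $T$.

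If $\zk$ converges in norm, its limit is $(v^\star,0)\in X\cap Y$, so $v^\star$ minimizes $f$. Then
\[
\lim_{t\to\infty}\norm{h(t)-v^\star}\le\inf_k\norm{h(t_k)-v^\star}\le M/T,
\]
and $\limsup_{s,t\to\infty}\norm{h(s)-h(t)}\le2M/T$. Since $h$ is not Cauchy, this fails for large $T$.
\end{proof}

\section{Conclusions}

Writing a CARPA step as $z-\mu(d+\gamma a)$ reduces the convergence of the stationary and non-stationary methods to the inequality \eqref{eq:key}. In particular, adaptive rules for $\gamma_k$ do not have to slow down in order to be safe. For subspaces we optimize $\gamma$ at $\mu=1$, as in \cite{SL}. The joint optimization of $\gamma$ and $\mu$ is not treated here.

\appendix
\section{Convergence rate for two subspaces}\label{app:rate}

Here $X$ and $Y$ are subspaces of $\bbR^n$, so that $\calF_{\gamma,\mu}$ is linear.

\subsection{Linear convergence}

\begin{proposition}
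Let $\gamma\ge0$, $\mu\in\,]0,2/(1+\gamma)[$, $\calF=\calF_{\gamma,\mu}$ and $Z=\fix(\calF)$. There is $r\in[0,1[$ such that $\norm{\calF^k-\proj_Z}\le r^k$ for all $k\ge1$. Moreover, $Z=X\cap Y$ if $\gamma>0$, and $Z=(X\cap Y)\oplus(X^\perp\cap Y^\perp)$ if $\gamma=0$.
\end{proposition}
\begin{proof}
For $z\in Z^\perp$ and $w\in Z$, \eqref{eq:key} gives $\norm{\calF z+tw}^2\le\norm{z+tw}^2$ for all real $t$, which forces $\ip{\calF z}{w}=0$. So $Z^\perp$ is invariant. If $z\notin Z$, then $d$ or $\gamma a$ is nonzero, and \eqref{eq:key} with $z'=0$ gives $\norm{\calF z}<\norm z$. By compactness of the unit sphere, the restriction of $\calF$ to $Z^\perp$ has norm $r<1$. The bound follows from $\calF^k-\proj_Z=\calF^k\proj_{Z^\perp}$.

For $\gamma>0$, Theorem \ref{thm:main} identifies $Z$. For $\gamma=0$, the point $z=x+a\in X\oplus X^\perp$ is fixed exactly when $x=\proj_Y(x-a)$, that is, when $x\in Y$ and $a\in Y^\perp$.
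\end{proof}

\subsection{Optimal convergence rate}

As in the optimal rate statement of \cite[Proposition A.1]{SL}, let $\mu=1$, $\gamma\in[0,1]$ and $\dim X=\dim Y=p=n/2$, with $X\neq Y$. On the $i$-th principal plane, $\calF_{\gamma,1}=\proj_Y(2\proj_X-\Id)+(1-\gamma)\proj_{X^\perp}$ has matrix and characteristic polynomial
\begin{equation}\label{eq:block}
\begin{bmatrix}c_i^2&-c_is_i\\ c_is_i&c_i^2-\gamma\end{bmatrix},
\qquad
\chi_i(\lambda)=\lambda(\lambda+\gamma)+c_i^2(1-\gamma-2\lambda).
\end{equation}
The rate of convergence to $\proj_{X\cap Y}$ is $R(\gamma)=\rho(\calF_{\gamma,1}-\proj_{X\cap Y})$. Let $\hat r$ be the larger root of $Q(r)=r^2+(\cF^2+c_p^2)r+\cF^2(2c_p^2-1)$. Explicitly, we set
\[
\hat r=\tfrac12\Big(\sqrt{(\cF^2-c_p^2)^2+4\cF^2s_p^2}-\cF^2-c_p^2\Big),
\qquad
r_0=\max\{\cF^2-\cF\sF,\ \hat r\}.
\]
Note that $r_0\ge0$, because either $\cF\ge\sF$ or $Q(0)\le0$. Finally, put $g(r)=1-r^2/\cF^2$ for $0\le r<\cF$, and $g(r)=0$ for $r\ge\cF$.

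\begin{proposition}\label{prop:rate}
The minimum $r^\star$ of $R$ on $[0,1]$ and a minimizer $\gamma^\star$ are as follows.
\begin{itemize}
\item[\rm(i)] If $X\cap Y=\{0\}$, then $r^\star=r_0$ and $\gamma^\star=g(r^\star)$.
\item[\rm(ii)] Otherwise, $r^\star=\max\{r_0,\ (1-3c_p^2)/2\}$ and $\gamma^\star=\max\{g(r^\star),\ 1-r^\star\}$.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $r\in\,]0,1]$ and apply Fact \ref{fact:roots} to the planes with $\theta_i>0$. Its three conditions are affine in $c_i^2$. The first two hold at $c_i=0$, so they need only be checked at $\cF$. The third improves as $c_i$ grows, so it need only be checked at $c_p$. Write $\chi_{\mathrm F}$ for the polynomial belonging to $\tF$. These planes then all have spectral radius at most $r$ if and only if
\begin{equation}\label{eq:three}
\gamma\ge g(r),\qquad \chi_{\mathrm F}(r)\ge0,\qquad \chi_p(-r)\ge0 .
\end{equation}
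The last two conditions are affine in $\gamma$. They hold at $\gamma=0$, where $\chi_i(\lambda)=(\lambda-c_i^2)^2+c_i^2s_i^2$. Hence they define an interval $\Gamma_r\subset[0,1]$ containing $0$, and \eqref{eq:three} is solvable exactly when $g(r)\in\Gamma_r$.

For $r\le\cF$, substituting $\gamma=g(r)$ gives
\[
\chi_{\mathrm F}(r)=\frac r{\cF^2}\big(\cF^2\sF^2-(r-\cF^2)^2\big),
\qquad
\chi_p(-r)=\frac r{\cF^2}\,Q(r).
\]
Since $r\le\cF\le\cF^2+\cF\sF$ and $Q$ increases on $[0,\infty[$, we obtain
\begin{equation}\label{eq:equiv}
g(r)\in\Gamma_r\iff r\ge r_0 .
\end{equation}
Taking $r=\cF$ shows that $r_0\le\cF$; this is also true when $\cF=0$, as then $r_0=0$. So \eqref{eq:equiv} extends to $r>\cF$, where both sides hold.

In case (i) there are no other planes. Thus $R(\gamma)\le r$ is solvable exactly when $r\ge r_0$, and then $\gamma=g(r)$ is a solution.

In case (ii), the planes with $\theta_i=0$ contribute the eigenvalues $0$ and $1-\gamma$ to $\calF_{\gamma,1}-\proj_{X\cap Y}$. This adds the bound $\gamma\ge1-r$, so we also need $1-r\in\Gamma_r$. At $\gamma=1-r$ we have $\chi_{\mathrm F}(r)=r\sF^2$ and $\chi_p(-r)=r(2r-1+3c_p^2)$, so the extra condition is $r\ge(1-3c_p^2)/2$. When both conditions hold, $\gamma=\max\{g(r),1-r\}$ is a solution.

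This proves the claim when $r^\star>0$. If $r^\star=0$, let $r\downarrow0$ and use the continuity of $R$ and $g$.
\end{proof}

\begin{remark}[Relation with existing work]
Let $X\cap Y=\{0\}$ and $\tF<\pi/2$. Evaluating $Q$ at $\cF^2-\cF\sF$ shows that Proposition \ref{prop:rate} returns the pair $(r^\star,\gamma^\star)=(\cF^2-\cF\sF,\,2\cF\sF)$ of \cite{SL} exactly when
\[
\tF\le\pi/4\qquad\text{and}\qquad c_p^2(3\cF-\sF)\ge\cF^2(3\sF-\cF).
\]
This holds for every $\theta_p$ if $\tan\tF\le1/3$. The other pair in \cite{SL}, $(c_ps_p-c_p^2,\,2c_ps_p)$, is recovered when $\tF=\theta_p\ge\pi/4$. The reduction to the two extreme angles is already in \cite{SL} and \cite[Theorem 3.3(i)]{LWZ}, which work with explicit eigenvalues and look at the values of $\gamma$ where a discriminant vanishes. The optimum in Example \ref{ex:rate} is not such a value.
\end{remark}

\end{document}
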